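\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,times}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\bPi}{\boldsymbol{\Pi}}
\newcommand{\bSigma}{\boldsymbol{\Sigma}}

\begin{document}\sloppy
\title{Smoothness Restores a Depth Hierarchy for Exact Computation
in Feedforward Networks of Spiking Neurons}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
What a wiring diagram reveals about computation depends on what is assumed
about the neurons. In the axiomatic model of Ramaswamy and Banerjee, every
feedforward network is exactly equivalent to one of depth two. They suggested
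that a smoothness assumption on the membrane potential might change this. We
prove that it does: if the potential is a continuous, a smooth, or a piecewise
analytic function of the spike times, each additional layer yields new
transformations, however wide the shallower networks are. As in their model,
neurons are deterministic, they share an absolute refractory period $\alpha$,
and spike times are compared exactly. For the analytic case we construct a
network of $n^2$ Spike Response neurons, with $2n+1$ inputs and depth $n$, that
responds within time $\alpha$. Every shallower network of piecewise analytic
neurons disagrees with it on an open set of inputs. For tasks that answer a
compact volley of input spikes with one later spike, this linear growth of depth
is optimal up to a constant factor. For continuous neurons we obtain an exact
characterization. A set of interspike intervals in $[\alpha,2\alpha]$ can be
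detected at depth $d\geq2$ with latency $L$ if and only if it lies in the Borel
class $\bPi^0_{d+\lceil L/\alpha\rceil-1}$. For these tasks, one layer is worth
exactly one refractory period.
\end{abstract}

\section{Introduction}

A connectome records which neurons are connected, and says little about how each
of them responds. Ramaswamy and Banerjee (2014) asked which computations can be
excluded on such evidence. They described a neuron by a membrane potential
function that is arbitrary apart from three axioms, and treated a feedforward
network as a transformation of spike-trains. Some architectures turned out to be
provably limited. Depth beyond two, however, made no difference: by their
Theorem~3, every feedforward network has an exact equivalent of depth two. The
proof uses a neuron that interleaves the decimal digits of its input spike times
and stores the result in an interspike interval. The authors proposed looking
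for further axioms under which depth matters again, and named smoothness of the
potential as a candidate.

It is not evident that smoothness should suffice. A smooth potential can graze
the threshold, so spike times need not even be continuous functions of the
input. The shallow network may also have any number of neurons, each with its
own nonlinear interactions between synapses.

We show that smoothness, understood as regularity in the spike times, makes the
hierarchy of depths strict at every level. We first treat piecewise analytic
potentials, which arise from the usual synaptic kernels and membrane equations.
We construct a network of depth $n$ from simple neurons, each with three synapses
and linear summation, that no shallower network of piecewise analytic neurons can
reproduce (Theorem~\ref{thm:analytic}). We then assume only continuity, and
determine exactly which sets of interspike intervals can be detected at each
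depth $d\geq2$ and each latency (Theorem~\ref{thm:borel}). For example, with
latency at most $\alpha$, detecting the irrational multiples of $\alpha$ takes
depth two, and detecting the rational multiples takes depth three. Finally, we
show that depth linear in the number of inputs suffices for piecewise analytic
networks on volley tasks of the kind used in our lower bound
(Theorem~\ref{thm:upper}). Like the depth-two theorem, all these statements
concern exact spike times. The bounds weaken by one layer for each refractory
period that the network is given to respond.

The closest earlier results are the two separations of Ramaswamy and Banerjee
(2014), whose stronger networks have depth two. Ramaswamy (2019) continues that
programme with hierarchies of transformations. For one particular
integrate-and-fire model, Hundrieser et al.\ (2025) show that a single hidden
layer does not always suffice. Singh et al.\ (2026) and Dold et al.\ (2026) bound
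the number of causal regions of a spiking network in terms of its width and
depth. We know of no published separation of all consecutive depths of spiking
networks at unlimited width. For ReLU networks, the corresponding question is
studied by Hertrich et al.\ (2023). Hierarchies are known there for generic
parameters (Grillo and Mont\'ufar, 2026) and under limits on width (Safran, 2026).

Several of our tools are classical. The analytic lower bound iterates the idea of
Osgood's (1916) example, an analytic map whose image lies in no analytic
hypersurface through the origin. It also uses the Noetherian finiteness argument
behind the quantifier elimination of Denef and van den Dries (1988).
Randriambololona (2005) proved a hierarchy for subanalytic functions in the number
of variables, whereas ours is in the depth of nesting. That repeated zero-finding
and limits can climb hierarchies of definability is familiar from analog
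computation (Moore, 1996; Asarin and Maler, 1998). The normal form for Borel sets
that we use is standard.

\section{Notation and Preliminaries}

Time runs forward. Fix the absolute refractory period $\alpha>0$. A
\emph{spike-train} is a subset of $\R$ whose points are at least $\alpha$ apart.
An \emph{ensemble of order $m$} is an $m$-tuple of spike-trains. A \emph{volley}
$p=(p_0,\dots,p_{m-1})\in\R^m$ is the ensemble with a single spike on each line
$i$, at time $p_i$. We write $\one=(1,\dots,1)$.

For an open interval $I$, let $\cS(I)$ be the set of spike-trains contained in
$I$. Give it the weakest topology in which $y\mapsto\sum_{s\in y}\varphi(s)$ is
continuous for every continuous $\varphi$ with compact support in $I$. This space
is compact and metrizable. Informally, spikes may move, and may enter or leave
through the ends of $I$.

\emph{Analytic} means real analytic. A set $X\subseteq\R^k$ is
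\emph{semianalytic} if, near each point of $\R^k$, it is a finite Boolean
combination of sets $\{F>0\}$ with $F$ analytic. Finite Boolean operations and
analytic preimages preserve this property.

In a separable metrizable space, $\bPi^0_1$ is the class of closed sets. The class
$\bSigma^0_r$ consists of the complements of $\bPi^0_r$ sets, and $\bPi^0_{r+1}$
of the countable intersections of $\bSigma^0_r$ sets. In an interval,
$\bPi^0_r\subsetneq\bPi^0_{r+1}$ for every $r$. A map has \emph{class $r$} if
preimages of open sets are $\bSigma^0_{r+1}$, so class $0$ means continuous. A
countable tuple of maps of class $r$ has class $r$, and classes add under
composition. Semicontinuous real functions have class $1$. For these facts see
Kechris (1995, Sections 22 and 24).

\section{The Neuron Model}

A neuron sees the ages of its recent afferent spikes and of its own recent
spikes. We write $W_ty$ for the \emph{window} $\{t-s:s\in y\}\cap(0,\Upsilon)$
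when $y$ is afferent, and use $\rho$ in place of $\Upsilon$ for the neuron's own
train.

\begin{definition}[Neuron; Ramaswamy and Banerjee, 2014]
A neuron with $m\geq1$ synapses has parameters $\Upsilon>0$, $\rho\geq\alpha$,
$\lambda<0<\tau$ and a potential
$P:\cS((0,\Upsilon))^m\times\cS((0,\rho))\to[\lambda,\tau]$ such that
\begin{enumerate}
\item $P(\chi;y)<\tau$ if $y$ contains an age smaller than $\alpha$;
\item $P(\chi;y)\leq P(\chi;\emptyset)$;
\item $P(\emptyset,\dots,\emptyset;\emptyset)=0$.
\end{enumerate}
An output train $y$ is \emph{consistent} with an afferent ensemble $\chi$ if
$t\in y$ exactly when $P(W_t\chi;W_ty)=\tau$.
\end{definition}

A \emph{network} is a finite directed acyclic graph of input vertices and
neurons, with one output neuron. Its \emph{order} is the number of inputs. We
discard neurons with no path to the output. The \emph{depth} of a neuron is the
length of the longest path to it from an input, and the depth of the network is
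that of its output neuron.

A \emph{run} assigns a consistent train to each neuron. We consider only networks
that have a run on every finite input. By Axioms 2 and 3, a neuron with empty
afferent windows does not fire. The run is therefore finite and unique, and it
depends on the input causally and time-invariantly.

A class of networks is \emph{more complex} than a subclass if one of its members
differs from each member of the subclass on some finite input. Up to translation,
finite inputs are the Flush inputs of Ramaswamy and Banerjee (2014), so by their
Lemma~5 this agrees with their definition.

\subsection{Regularity properties}

Call a neuron's own window \emph{ready} if it contains no age smaller than
$\alpha$. Ready windows form a closed set.

\begin{definition}[Regular neurons]
A neuron is
\begin{enumerate}
\item \emph{continuous} if the restriction of $P$ to the pairs $(\chi;y)$ with
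$y$ ready is continuous;
\item \emph{smooth} if $P$ is a $C^\infty$ function of finitely many sums
$\sum_s\varphi(s)$, each taken over one window, where $\varphi\in C^\infty(\R)$
vanishes outside the range of that window;
\item \emph{piecewise analytic} if, once the number of spikes in each window is
fixed, the set of possible vectors of ages is a finite union of semianalytic sets,
on each of which $P$ agrees with a function analytic near the closure of that set.
\end{enumerate}
\end{definition}

Smooth neurons are continuous. Smooth dependence on spike times was already
assumed in the model of Banerjee (2001). A piecewise analytic neuron may be
discontinuous, and Appendix~A relates this class to standard models. Networks of
continuous neurons always have runs, since each successive spike is the minimum
of a closed set of times.

We ask for regularity in the spike times because smoothness of each voltage trace
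is too weak for our purposes. After two input spikes, a neuron could produce a
smooth bump whose height is an arbitrary function of the interval between them.

\subsection{Cutting time into slices}

Both lower bounds start from the fact that a neuron fires at most once in each
\emph{slice} $J_k=[(k-1)\alpha,k\alpha)$. Given a run, let $h_{v,k}$ be the time
at which neuron $v$ fires in $J_k$, or $k\alpha$ if it does not fire there.

\begin{lemma}\label{lem:slice}
Let $\chi$ be the afferent ensemble of $v$, and let $y$ consist of the spikes of
$v$ before $J_k$. Then
\[
h_{v,k}=\min\bigl(\{t\in J_k:P(W_t\chi;W_ty)=\tau\}\cup\{k\alpha\}\bigr).
\]
\end{lemma}

\begin{proof}
For $t\in J_k$ with $t\leq h_{v,k}$, the own window of $v$ is $W_ty$. The formula
now follows from consistency.
\end{proof}

\section{Rank and the Elimination Lemma}\label{sec:rank}

A spike time of a piecewise analytic neuron solves an analytic equation. For
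special inputs the equation can degenerate, with the potential lying along the
threshold for a whole interval. Near such an input, the spike time can behave
like the quotient $y/x$ near the origin. In this section we define a measure of
how deeply such degeneracies are nested.

Let $\Omega\subseteq\R^\nu$ be any set. Functions on $\Omega$ are not assumed to
be continuous, and the point $p^*\in\R^\nu$ need not belong to $\Omega$.

\begin{definition}[Rank]\leavevmode
\begin{enumerate}
\item A function $f:\Omega\to\R$ is \emph{integral at $p^*$} if there is a monic
polynomial $V(p,T)$ in $T$, with coefficients analytic near $p^*$, such that
$V(p,f(p))=0$ for all $p\in\Omega$ near $p^*$.
\item A function $h:\Omega\to\R$ is an \emph{isolated root} over
$a:\Omega\to\R^k$ if there is a finite list of pairs $(Q,F)$, with
$Q\subset\R^{\nu+k+1}$ compact and $F$ analytic near $Q$, with the following
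property. For each $p\in\Omega$ there is a pair such that $(p,a(p),h(p))\in Q$ and
$h(p)$ is an isolated zero of $F(p,a(p),\cdot)$.
\item A function $f$ has \emph{rank at most $r$ at $p^*$} if, after intersecting
$\Omega$ with a neighbourhood of $p^*$, there are finite tuples $a^0,\dots,a^r$ of
bounded functions as follows. Each entry of $a^0$ is integral at $p^*$. For
$i\geq1$, each entry of $a^i$ is an isolated root over $(a^0,\dots,a^{i-1})$.
Finally, $f$ is an entry of $a^r$.
\end{enumerate}
\end{definition}

Rank at most $0$ means integral. Rank at most $r$ implies rank at most $r+1$,
since the equation $t-a_j=0$ copies an entry. Bounds on rank are preserved by
restricting the domain, adding a constant, and making an analytic change of
coordinates near $p^*$. If $f$ agrees at each point with one of finitely many
functions of rank at most $r$, then $f$ has rank at most $r$. To see this,
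multiply the polynomials when $r=0$, and otherwise pool the tuples and the lists
of pairs.

Each layer of a network, and each slice of time, adds at most one to the rank.

\begin{lemma}\label{lem:netrank}
Drive a network of piecewise analytic neurons with volleys $p\in[0,M]^m$. If $v$
has depth $j$ and $k\geq1$, then $p\mapsto h_{v,k}$ has rank at most $j+k-1$ at
every point.
\end{lemma}

The next lemma says that the rank drops as soon as we leave a suitable analytic
hypersurface. The width of a network affects the choice of hypersurface, and has
no other effect.

\begin{lemma}[Elimination Lemma]\label{lem:elim}
Suppose $f$ has rank at most $r\geq1$ at $p^*$. Then there is a nonzero analytic
germ $D$ at $p^*$ such that $f$ has rank at most $r-1$ at every point $p'$
sufficiently near $p^*$ with $D(p')\neq0$.
\end{lemma}

\begin{proof}[Proof sketch]
An equation degenerates when all its Taylor coefficients in $t$ vanish, and
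finitely many of them decide whether this happens. For the equations defining
$a^1$, these coefficients are integral functions of $p$. Hence the degeneracies
that matter lie on a hypersurface. Away from it, Weierstrass division makes the
entries of $a^1$ integral, and they can be merged into $a^0$. Full proofs of
both lemmas are in Appendix~B.
\end{proof}

\section{Complexity results}\label{sec:results}

\subsection{Piecewise analytic neurons}

We now build a network in which every layer degenerates when its afferent spikes
are synchronous. We arrange that no analytic hypersurface contains all the nearly
synchronous inputs on which a layer fires synchronously. The Elimination Lemma
then removes one layer of a competitor for each layer of our network.

\begin{theorem}\label{thm:analytic}
Let $n\geq1$ and $0<\theta\leq\alpha/8$. There is a network $\cO_n$ of order
$2n+1$ and depth $n$ with the following properties.
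\begin{enumerate}
\item It has $n^2$ neurons, all continuous and piecewise analytic. Each sums three
synaptic kernels of duration $7\theta$ linearly. Each input and each neuron is
excitatory on all its targets or inhibitory on all its targets.
\item Let $\delta\geq0$, and let $\cN$ be any network of piecewise analytic
neurons, of order $2n+1$ and depth
\[
d<n-\left\lfloor\frac{4n\theta+\delta}{\alpha}\right\rfloor .
\]
Then there is a nonempty open set of volleys on each of which $\cO_n$ outputs a
single spike, at some time $t$, while $\cN$ outputs no spike at $t+\delta$.
\end{enumerate}
\end{theorem}

We first construct the network, then bound the rank of its output time from
below, and finally compare this bound with Lemma~\ref{lem:netrank}. Measure time
in units of $\theta$, so that $\alpha\geq8$.

\subsubsection*{The neurons}

Put $w=\tau/30$, and define two trapezoids supported on $[0,7]$:
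\[
c(s)=\max\{0,\min\{s,1,7-s\}\},\qquad
\pi(s)=\tfrac{\tau}{3}\max\{0,\min\{s,3,7-s\}\}.
\]
Thus $c=1$ on $[1,6]$ and $\pi=\tau$ on $[3,4]$. For $\mu>0$, the neuron
$\mathsf C_\mu$ has the three kernels
\[
\varepsilon_1(s)=-w\,c(s)e^{-\mu s},\qquad
\varepsilon_2(s)=w\,c(s)(7-s),\qquad
\varepsilon_0=\pi-\varepsilon_1-\varepsilon_2 .
\]
Here $\varepsilon_1\leq0\leq\varepsilon_2$. Also $\varepsilon_0\geq0$, because
$\pi\geq\tau c/3\geq7wc$.

Set $\Upsilon=7$, $\rho=\alpha$ and $\lambda=-\tau$. When the own window is empty,
let $P$ be the sum of the kernels over the afferent spikes, capped at $\tau$.
Otherwise let $P=\lambda$. Each afferent window holds at most one spike, so the
sum is at least $-w$ and the three axioms hold. This is an SRM$_0$ neuron
(Gerstner and Kistler, 2002) with purely absolute refractoriness. It is continuous
and piecewise analytic.

\begin{lemma}\label{lem:gadget}
Let synapses $0,1,2$ of $\mathsf C_\mu$ receive single spikes at $p_0$, $p_0+x$
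and $p_0+y$, where $0<x<1$ and
\begin{equation}\label{eq:y}
y=e^{-\mu s^*}(e^{\mu x}-1)\quad\text{for some }s^*\in(3,4).
\end{equation}
Then $0<y<1$, and the neuron fires exactly once, at $p_0+s^*$.
\end{lemma}

\begin{proof}
The bounds on $y$ follow from $0<x<s^*$. Consider the sum of the kernels at time
$p_0+s$. For $s\leq2$ it is at most $2\tau/3+w+7w<\tau$. For $2\leq s\leq4$ the
cutoff $c$ equals $1$ at all three ages, and the sum is
\[
\pi(s)+w\bigl[\,y-e^{-\mu s}(e^{\mu x}-1)\bigr].
\]
The bracket is strictly increasing and vanishes at $s^*$, where $\pi=\tau$. So the
first spike is at $s=s^*$. All three kernels have ended by $s=8$, when the neuron
is still refractory.
\end{proof}

\subsubsection*{The network}

Fix positive numbers $\mu_2,\dots,\mu_{2n}$ that are linearly independent over
$\mathbb Q$. The layer $\Lambda_\ell$ has incoming lines $0,\dots,2\ell$ and
outgoing lines $0,\dots,2\ell-2$. For each $j=2,\dots,2\ell$ it contains a copy of
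$\mathsf C_{\mu_j}$, whose synapses $0,1,2$ receive lines $0,1,j$, and whose
output is outgoing line $j-2$. The network $\cO_n$ consists of
$\Lambda_n,\Lambda_{n-1},\dots,\Lambda_1$ in this order. It has
$\sum_\ell(2\ell-1)=n^2$ neurons. At each stage line $1$ is inhibitory and all
other lines are excitatory. This proves part~1 of the theorem.

For a volley $p$ entering $\Lambda_\ell$, write $x=p_1-p_0$ and $y_j=p_j-p_0$. Let
$A_\ell$ be the open set on which every neuron of the layer satisfies the
hypothesis of Lemma~\ref{lem:gadget}. On $A_\ell$ the layer emits the volley
$q=\Lambda_\ell(p)$ given by
\[
q_{j-2}=p_0+\frac1{\mu_j}\log\frac{e^{\mu_jx}-1}{y_j}.
\]
By \eqref{eq:y}, the map $p\mapsto(q,p_0,x)$ is an analytic diffeomorphism of
$A_\ell$ onto the open set where $0<x<1$ and $3<q_i-p_0<4$ for all $i$.

Put $\Omega_0=\R$ and $f_0(t)=t$, and define
\[
\Omega_\ell=\{p\in A_\ell:\Lambda_\ell(p)\in\Omega_{\ell-1}\},\qquad
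f_\ell=f_{\ell-1}\circ\Lambda_\ell .
\]
Each $\Omega_\ell$ is open. On $p\in\Omega_n$ the network outputs a single spike,
at time $f_n(p)\in(p_0+3n,p_0+4n)$.

The next statement includes dummy variables $z$, which the induction requires.

\begin{proposition}\label{prop:osgood}
Let $\ell\geq1$, $b\geq0$, $u\in\R$ and $z^*\in\R^b$. Let $U$ be an open
neighbourhood of $(u\one,z^*)$, and let $\Omega$ be a dense subset of
$(\Omega_\ell\times\R^b)\cap U$. Then the function $(p,z)\mapsto f_\ell(p)$ on
$\Omega$ does not have rank at most $\ell-1$ at $(u\one,z^*)$.
\end{proposition}

\begin{proof}
Let $\ell=1$, and suppose that $V(p,z,f_1(p))=0$ on $\Omega$ near $(u\one,z^*)$,
with $V$ monic. By density and continuity, the same holds on $\Omega_1\times\R^b$
near that point. Fix $s\in(3,4)$, and take $z=z^*$, $p_0=u$ and
$y_2=e^{-\mu_2s}(e^{\mu_2x}-1)$. Then $f_1(p)=u+s$. Letting $x\downarrow0$ gives
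$V(u\one,z^*,u+s)=0$. This holds for every $s\in(3,4)$, which is impossible for a
monic polynomial.

Now let $\ell\geq2$, and suppose that the rank is at most $\ell-1$. Let $D$ be
given by the Elimination Lemma, written in the coordinates $(p_0,z,x,y)$. Choose
$(p_0,z)$ as close to $(u,z^*)$ as needed, and such that the germ of $D$ in
$(x,y)$ at the origin is nonzero. Let $H$ be the lowest nonzero homogeneous part
of this germ, and let $g$ be its degree. For $s\in(3,4)$, substitute
\[
y_j=e^{-\mu_js}(e^{\mu_jx}-1)=x\bigl(\mu_je^{-\mu_js}+O(x)\bigr),
\qquad j=2,\dots,2\ell .
\]
The result is
\[
D=x^g\Bigl(H\bigl(1,\mu_2e^{-\mu_2s},\dots,\mu_{2\ell}e^{-\mu_{2\ell}s}\bigr)
+O(x)\Bigr).
\]
The polynomial $H(1,\cdot)$ is nonzero. Since the $\mu_j$ are rationally
independent, its distinct monomials become exponentials in $s$ with distinct
rates. Such exponentials are linearly independent on every interval. We can
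therefore fix $s$ so that the leading term is nonzero.

For small $x>0$ we obtain a point $(p',z)\in U$ with $p'\in A_\ell$ and
$D(p',z)\neq0$. The rank at this point is at most $\ell-2$. Moreover
$\Lambda_\ell(p')=(p_0+s)\one$. Pass to the coordinates $(q,p_0,x,z)$ near this
point. The set $\Omega_\ell\times\R^b$ becomes, locally,
$\Omega_{\ell-1}\times\R^{b+2}$. The image of $\Omega$ is dense in it, and our
function becomes $f_{\ell-1}(q)$. This contradicts the induction hypothesis.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:analytic}, part 2]
Let $K=\lfloor(4n+\delta)/\alpha\rfloor$. Choose $u>0$ with
$2u+4n+\delta<(K+1)\alpha$, and put $U=(0,2u)^{2n+1}$. Let $\Omega$ be the set of
$p\in\Omega_n\cap U$ on which the output neuron $v$ of $\cN$ fires at
$f_n(p)+\delta$. At each point of $\Omega$, this time is one of
$h_{v,1},\dots,h_{v,K+1}$. By Lemma~\ref{lem:netrank}, the restriction of $f_n$ to
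$\Omega$ has rank at most $d+K\leq n-1$ at $u\one$. By
Proposition~\ref{prop:osgood}, $\Omega$ is not dense in $\Omega_n\cap U$. Some
nonempty open subset of $\Omega_n\cap U$ therefore misses $\Omega$.
\end{proof}

Taking $n=d+1$, $\delta=0$ and $\theta<\alpha/(4n)$ gives the hierarchy.

\begin{corollary}
Let $d\geq1$. Among networks of piecewise analytic neurons of order $2d+3$, those
of depth at most $d+1$ are more complex than those of depth at most $d$.
\end{corollary}

\subsection{Continuous neurons}

We next drop analyticity, and consider a task with only two input spikes. Let
$I=[\alpha,2\alpha]$.

\begin{definition}[Interval detection]
A network of order one \emph{detects} $E\subseteq I$ with \emph{latency} $L>0$ if,
for each $x\in I$, its output on the input $\{-x,0\}$ is $\{L\}$ when $x\in E$ and
is empty otherwise.
\end{definition}

Without a regularity assumption, a single neuron detects any set. Under
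continuity, each depth has its own repertoire.

\begin{theorem}\label{thm:borel}
Let $d\geq2$, $L>0$ and $E\subseteq I$. The following are equivalent.
\begin{enumerate}
\item[(a)] Some network of continuous neurons, of depth at most $d$, detects $E$
with latency $L$.
\item[(b)] Some network of $d$ smooth neurons detects $E$ with latency $L$.
\item[(c)] $E\in\bPi^0_{d+\lceil L/\alpha\rceil-1}$.
\end{enumerate}
The implication from (a) to (c) also holds for $d=1$.
\end{theorem}

\begin{proof}[Proof idea]
The first time at which a continuous potential reaches threshold is a
semicontinuous function of the earlier spikes. Each link in a chain of spikes
therefore raises the Borel class by at most one, and each link uses up a layer or
a slice. Conversely, one spike of a smooth neuron can report membership in
countably many closed sets, by coming slightly earlier for each positive answer.
This lowers the class of the remaining question by one. The full proof is in
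Appendix~B.
\end{proof}

Take $L=\alpha$ and $E\in\bPi^0_{d+1}\setminus\bPi^0_d$. Then $d+1$ smooth neurons
do what no number of continuous neurons can do at depth $d$.

\begin{corollary}
Let $d\geq1$, and fix any class of continuous neurons that contains the smooth
ones. Among its networks of order one, those of depth at most $d+1$ are more
complex than those of depth at most $d$.
\end{corollary}

The examples in the Introduction also follow. The irrational multiples of $\alpha$
in $I$ form a $\bPi^0_2$ set that is not closed. The rational multiples form a
$\bPi^0_3$ set that is not $\bPi^0_2$, by the Baire category theorem.

\section{Limits to constraints imposed by depth}\label{sec:limits}

Theorem~\ref{thm:borel} contains its own limitation. Every Lebesgue measurable set
differs from a $\bPi^0_2$ set by a null set. Two smooth neurons therefore detect
any measurable set if errors on a null set of intervals are ignored. The
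separation in Theorem~\ref{thm:analytic} survives this relaxation, since its errors
fill an open set.

That theorem does use more inputs as the depth grows. For tasks of its kind, this
is unavoidable.

\begin{theorem}\label{thm:upper}
Let $\cN$ be a network of piecewise analytic neurons, of order $m$ and any depth,
and let $\eta>0$. Let $B$ be the set of volleys $p$ with
$\max_i|p_i-p_0|\leq\eta$ on which $\cN$ outputs a single spike, later than
$p_0+2\eta$. Then some network of piecewise analytic neurons, of depth at most
$2m-1$, agrees with $\cN$ on $B$.
\end{theorem}

\begin{proof}[Proof sketch]
The output latency is a subanalytic function of $m-1$ time differences. The
preparation theorem for such functions removes one variable at the cost of two
layers, and one more neuron produces the output. The neurons used are not
continuous. Details are in Appendix~B.
\end{proof}

For $\cO_n$ with $\eta=\theta$, the set $B$ contains $\Omega_n$. So for odd
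$m\geq3$, the largest depth that such a task can require lies between $(m-1)/2$
and $2m-1$.

\section{Discussion}

Under the original three axioms, the depth of a wiring diagram excludes nothing
once it is at least two. We have shown that this changes when the potential is
known to be continuous, or piecewise analytic, in the spike times. Every bound on
depth then excludes some transformation that one more layer makes possible. In
the analytic case, that transformation is effected by simple neurons that respect
Dale's principle.

These constraints have a definite scope. They concern exact equality, and we have
proved no lower bound for approximation or for noisy neurons. The neuron
$\mathsf C_\mu$ is tuned so that synchronous input holds its summed kernels
exactly at threshold. Our networks also pass spikes from layer to layer faster
than any one neuron can fire twice. For interval detection,
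Theorem~\ref{thm:borel} shows that this is essential, because latency can replace
depth.

Two questions remain. One is to close the factor of about four in
Section~\ref{sec:limits}. The other is whether, on arbitrarily long inputs, a
fixed network of piecewise analytic neurons can defeat every network of depth two
for all constant delays $\delta$ at once.

\section*{Appendix A: Relationship to widely-used neuron models}

Consider a Spike Response Model whose kernels have bounded support and consist of
finitely many pieces, each analytic on a closed interval. Delayed exponential,
alpha and piecewise polynomial kernels are of this kind after truncation. Cut the
space of ages at the breakpoints. On each resulting polyhedron, the summed
potential $u$ is analytic up to the boundary. A further cut along $u=\tau$ shows
that $\min\{u,\tau\}$ is piecewise analytic.

The lower bound of Theorem~\ref{thm:analytic} uses the competitor only through
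Lemma~\ref{lem:netrank}. The proof of that lemma needs three facts. Neurons are
silent before the input arrives. Their spikes are at least $\alpha$ apart. On a
bounded time interval, the condition for firing is semianalytic in the present
time and the earlier spike times.

The bound therefore also covers differential equation models, without truncation
and without Axiom~2. Suppose that a neuron starts at rest and obeys an analytic
system of ordinary differential equations, driven by kernels with finitely many
analytic pieces, whose solutions exist for all forward time. Suppose that it fires
when its voltage is at least $\tau$, unless it has fired less than $\alpha$ ago,
and that it then undergoes an analytic reset. Fix the order of the finitely many
spikes, kernel breakpoints and ends of refractory periods. The present state is
then a finite composition of analytic flows and resets, and it is analytic near
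the closed polyhedron of times in that order. So the firing condition is
semianalytic. This includes leaky, adaptive, conductance-based and
multi-compartment models of the stated form.

\section*{Appendix B: Proofs}

\subsection*{Proofs from Section~\ref{sec:rank}}

\begin{proof}[Proof of Lemma~\ref{lem:netrank}]
No neuron fires before time $0$. Take $a^0$ empty, and place $h_{v,k}$ in
$a^{j+k-1}$, where $j$ is the depth of $v$. Let $a$ list the $h_{u,l}$ with $u$ a
neuron afferent to $v$ and $1\leq l\leq k$, together with the $h_{v,l}$ for
$1\leq l<k$. These all lie in earlier tuples. It suffices to show that
$h=h_{v,k}$ is an isolated root over $a$.

Treat the entries of $a$ as variables, each ranging over the closure of its slice,
with the right endpoint meaning that there is no spike. Let $X$ be the set of
$(p,a,t)$, with $p\in[0,M]^m$ and $t\in J_k$, for which $a$ describes legal
spike-trains and the potential in Lemma~\ref{lem:slice} equals $\tau$. Finitely
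many linear conditions decide which entries are spikes and which spikes are in the
windows. Once these are decided, the ages are linear in $(p,a,t)$. Hence $X$ is
bounded and semianalytic.

Cover the closure of $X$ by finitely many compact balls $Q$, near each of which
$X$ is a Boolean combination of finitely many sets $\{F>0\}$. List all these pairs
$(Q,F)$. Add the function $t-k\alpha$ on a large ball, which deals with the case
$h(p)=k\alpha$.

If $h(p)<k\alpha$, then by Lemma~\ref{lem:slice} it is the least $t$ with
$(p,a(p),t)\in X$. Take a ball $Q$ containing this point. Suppose that none of its
functions $F(p,a(p),\cdot)$ has an isolated zero at $h(p)$. Each of them is then
nonzero at $h(p)$ or identically zero near it. So all their signs are locally
constant, and slightly smaller values of $t$ also give points of $X$. This is a
contradiction.
\end{proof}

We use three standard facts about rings of real analytic germs: they are
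Noetherian, they satisfy Krull's intersection theorem, and they admit Weierstrass
division. The last has the following familiar consequence.

\begin{lemma}\label{lem:weier}
Let $G_1,\dots,G_k$ be analytic germs vanishing at $(p^*,b^*)\in\R^\nu\times\R^k$.
Suppose that $G_i$ depends only on $p,b_1,\dots,b_i$, and that
$G_i(p^*,b_1^*,\dots,b_{i-1}^*,\cdot)\not\equiv0$. For every analytic germ $g$ at
$(p^*,b^*)$ there is a monic polynomial $R(p,T)$, with coefficients analytic near
$p^*$, such that $R(p,g(p,b))=0$ at all common zeros of the $G_i$ near
$(p^*,b^*)$.
\end{lemma}

\begin{proof}
Divide successively by $G_k,\dots,G_1$. This shows that the ring of germs modulo
$(G_1,\dots,G_k)$ is generated by finitely many monomials in $b-b^*$, as a module
over the germs in $p$. The Cayley--Hamilton theorem for multiplication by $g$ gives
a monic $R$ with $R(p,g)\in(G_1,\dots,G_k)$.
\end{proof}

\begin{proof}[Proof of the Elimination Lemma]
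Write $a=a^0$, and choose monic polynomials with $V_i(p,a_i(p))=0$. Shrink $\Omega$
so that its closure is a compact subset of their common domain. The entries of $a$
are integral at all points near $p^*$.

It suffices to find, for each entry $h$ of $a^1$, a nonzero germ $D$ such that $h$
is integral at all $p'$ near $p^*$ with $D(p')\neq0$. We can then multiply these
germs and merge $a^1$ into $a^0$.

A function that is integral on each of finitely many sets is integral on their
union. We may therefore split $\Omega$ into finitely many parts, again multiplying
the resulting germs $D$. In particular, we may assume that a single pair $(Q,F)$
serves for all $p\in\Omega$. Let $\Gamma\subseteq Q$ be the closure of the graph
$\{(p,a(p),h(p))\}$. Any neighbourhood of the compact fibre of $\Gamma$ over $p^*$
contains all points of $\Gamma$ with $p$ near $p^*$. It is thus enough to treat the
part of the graph lying in a small compact box $N$ centred at a given point
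$(p^*,a^*,t^*)\in\Gamma$.

\emph{Step 1: detecting degeneracy.} Expand $F=\sum_{i\geq0}F_i(p,a)(t-t^*)^i$. The
ideal generated by all the germs $F_i$ is generated by finitely many of them, say
$F_0,\dots,F_e$. Modulo any power of the maximal ideal, $F$ lies in the ideal that
these generate among germs in $(p,a,t)$. By Krull's theorem,
\[
F=\sum_{i\leq e}F_i(p,a)\,G_i(p,a,t)
\]
with analytic germs $G_i$. Put $g=\sum_{i\leq e}F_i^2$. Take $N$ inside an open
box on which these identities hold. In that box, $F(p,a,\cdot)$ vanishes
identically if $g(p,a)=0$, and has only isolated zeros if $g(p,a)\neq0$. Hence
$g\neq0$ at every point of the graph in $N$.

\emph{Step 2: choosing $D$.} Apply Lemma~\ref{lem:weier} to the $V_i$ and $g$.
After shrinking $N$, we obtain a monic $R$ with $R(p,g(p,a))=0$ on the graph in
$N$. Write $R=T^sR_1$, where $D(p)=R_1(p,0)$ is a nonzero germ. Since $g\neq0$ on
the graph in $N$, the equations
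\[
R_1(p,g(p,a))=0,\qquad V_i(p,a_i)=0,\qquad F(p,a,t)=0
\]
hold there. By continuity they hold on the closure $\Gamma'$ of this part of the
graph.

\emph{Step 3: integrality.} Let $D(p')\neq0$, and let $(p',a',t')\in\Gamma'$. The
first equation forces $g(p',a')\neq0$. So $F(p',a',\cdot)$ does not vanish
identically near $t'$. Apply Lemma~\ref{lem:weier} at $(p',a',t')$ to the $V_i$,
to $F$, and to the germ $t$. It gives a monic polynomial, with coefficients
analytic near $p'$, that has $t$ as a root at all nearby points of $\Gamma'$.
Finitely many such neighbourhoods cover the fibre of $\Gamma'$ over $p'$, and hence
all points of $\Gamma'$ with $p$ near $p'$. The product of the corresponding
polynomials shows that this part of $h$ is integral at $p'$.
\end{proof}

\subsection*{Proofs from Section~\ref{sec:results}}

We prove Theorem~\ref{thm:borel}. Put $K=\lceil L/\alpha\rceil$. Clearly (b)
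implies (a).

\begin{proof}[Proof that (a) implies (c)]
Fix a continuous neuron and $k\geq1$. Let $\chi$ be an afferent ensemble with
trains in $\cS((-\infty,k\alpha))$, and let $y\in\cS((-\infty,(k-1)\alpha))$. Set
\[
Z(\chi,y)=\{t\in J_k:P(W_t\chi;W_ty)=\tau\}.
\]
Suppose that $(\chi_i,y_i,t_i)\to(\chi,y,t)$, with $t_i\in Z(\chi_i,y_i)$ and
$t<k\alpha$. By Axiom~1, $y_i$ has no spike after $t_i-\alpha$. Its spikes
therefore stay away from the endpoint $(k-1)\alpha$, and $y_i\to y$ in $\cS(\R)$ as
well. All the windows converge, and the own windows are ready. By continuity,
$t\in Z(\chi,y)$. It follows that $h(\chi,y)=\min(Z(\chi,y)\cup\{k\alpha\})$ exists
and is lower semicontinuous.

Consider the \emph{update map}, which sends $(\chi,y)$ to
$(y\cup\{h\})\cap(-\infty,k\alpha)$ in $\cS((-\infty,k\alpha))$. Let
$\varphi\geq0$ be continuous with compact support in $(-\infty,k\alpha)$. Its sum
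over the updated train is
\[
\sum_{s\in y}\varphi(s)+\varphi(h).
\]
The first term is an increasing limit of continuous functions of $y$, obtained by
cutting $\varphi$ off just below $(k-1)\alpha$. It is therefore lower
semicontinuous. The second term is a continuous function of $h$. So the sum has
class $1$. Countably many such sums generate the topology, and hence the update map
has class $1$.

For a vertex $v$ and $k\geq0$, let $Y_v^k(x)\in\cS((-\infty,k\alpha))$ be its train
before time $k\alpha$ on the input $\{-x,0\}$. For the input vertex this is
continuous in $x$. For a neuron, $Y_v^0$ is also continuous: by causality, it is
the response to a single spike, translated by $-x$ and restricted to
$(-\infty,0)$. By Lemma~\ref{lem:slice}, $Y_v^k$ results from applying the update
map to $Y_v^{k-1}$ and the afferent trains $Y_u^k$. By induction on $j+k$, if $v$
has depth $j\geq1$ and $k\geq1$, then $Y_v^k$ has class $j+k-1$.

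Since $L\leq K\alpha$, the afferent windows of the output neuron at time $L$ form a
map of $x$ of class $d+K-2$. Its own window is empty at that time. So $E$ is the
preimage under this map of the closed set $\{\chi:P(\chi;\emptyset)=\tau\}$. Thus
$E\in\bPi^0_{d+K-1}$.
\end{proof}

The construction rests on the following supply of smooth neurons.

\begin{lemma}\label{lem:realize}
Let $\cC$ be a compact set of pairs $(\chi;y)$ of windows, in each of which $y$ is
ready and $\chi$ contains a spike. Let $\cC'$ be its projection to the afferent
windows. There is a smooth neuron with $P=\tau$ exactly on
$\cC\cup(\cC'\times\{\emptyset\})$.
\end{lemma}

\begin{proof}
Let $M$ bound the number of spikes in a window. Encode each window by the sums
$\sum_s\beta(s)s^l$ for $0\leq l<2M$, where $\beta\in C^\infty(\R)$ is positive on
the open range of the window and zero elsewhere. This encoding $\Phi$ is
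continuous. It is injective by the Vandermonde determinant, since two windows
together contain at most $2M$ ages.

Every closed subset of a Euclidean space is the zero set of a nonnegative
$C^\infty$ function. Choose such a function $g_1$ for $\Phi(\cC')$, scaled so that
$g_1(0)=1$. Choose $g_2$ for the image under $\Phi$ of the compact set
$\cC\cup\{(\chi;y):y=\emptyset\}$. Define
\[
P(\chi;y)=\tau\bigl(1-g_1(\Phi\chi)-g_2(\Phi\chi,\Phi y)\bigr).
\]
This function is bounded, and it equals $\tau$ on exactly the required set. Axiom~1
holds because $g_2>0$ when $y$ is not ready. Axiom~2 holds because $g_2=0$ when $y$
is empty. Axiom~3 follows from $g_1(0)=1$.
\end{proof}

\begin{proof}[Proof that (c) implies (b)]
A \emph{test map} on a space $X$ is a map $\Theta:X\to\{0,1\}^{\mathbb N}$ whose
coordinates are indicator functions of closed sets. For such a map, the
coordinatewise relation $\gamma\leq\Theta(z)$ is closed in $(z,\gamma)$.

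For any countable family of $\bPi^0_{j+1}$ sets, there is one test map under which
they are all preimages of $\bPi^0_j$ sets. For $j=1$, write each complement as a
countable union of closed sets, and use all these closed sets as coordinates. Each
given set is then defined by the vanishing of certain coordinates, which is a
closed condition. For $j>1$, write each complement as a countable union of
$\bPi^0_j$ sets, and apply the induction hypothesis to all of those.

Put $r=d+K-2$, so that $E\in\bPi^0_{r+1}$. Applying this observation $r$ times gives
test maps $\Theta_1,\dots,\Theta_r$ and a closed set $C$ such that
\[
x\in E\iff\gamma_r(x)\in C,\qquad\text{where }\gamma_0(x)=x,\quad
\gamma_i(x)=\Theta_i(\gamma_{i-1}(x)).
\]

Since $(K-1)\alpha<L$, we can choose a small $\xi\in(0,\alpha)$ and times
$T_1,\dots,T_r$ with $T_1>0$, $T_r+\xi<L$, and
\[
T_{i+1}>T_i+\xi+\alpha\quad(i<K),\qquad T_{i+1}>T_i+\xi\quad(K\leq i<r).
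\]
For a binary sequence $\gamma$, put
$\kappa(\gamma)=2\xi\sum_{l\geq1}3^{-l}(1-\gamma(l))\in[0,\xi]$. The map $\kappa$ is
continuous, injective and order-reversing. Our network will produce its $i$th
hidden spike at $T_i+\kappa(\gamma_i(x))$.

Arrange $d$ neurons in a chain, and connect the input to each of them. The first
neuron is responsible for spikes $1,\dots,K$. The next $d-2$ neurons are
responsible for spikes $K+1,\dots,r$, one each. The last is the output. Take
$\Upsilon=\rho>L+2\alpha$.

We specify each neuron by Lemma~\ref{lem:realize}. For a hidden neuron, let $i$
range over the spikes for which it is responsible. Let $x\in I$, put $\gamma_0=x$,
and let $\gamma_1,\dots,\gamma_i$ be any binary sequences with
$\gamma_i\leq\Theta_i(\gamma_{i-1})$. Put into $\cC$ the windows that the neuron
would see at time $T_i+\kappa(\gamma_i)$ if the input were $\{-x,0\}$ and the
earlier hidden spikes were at $T_l+\kappa(\gamma_l)$ for $l<i$. For the output
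neuron, use the windows at time $L$, for all $x$ and all $\gamma_1,\dots,\gamma_r$
with $\gamma_r\in C$, with the own window empty. Each $\cC$ is a finite union of
continuous images of compact sets. The spacing of the $T_i$ makes its own windows
ready, so the lemma applies.

It remains to check the run. Every afferent window in $\cC'$ shows both input
spikes, and so determines $x$ and the present time. A hidden neuron can therefore
fire only in its own intervals $[T_i,T_i+\xi]$, and at most once in each. Suppose
that spikes $1,\dots,i-1$ have occurred at the intended times. The windows of the
neuron responsible for spike $i$ then determine $\gamma_{i-1}(x)$. If that neuron
has already fired, its own window is nonempty, so the additional pairs
$\cC'\times\{\emptyset\}$ play no role. It thus fires at the earliest time
$T_i+\kappa(\gamma)$ with $\gamma\leq\Theta_i(\gamma_{i-1}(x))=\gamma_i(x)$. As
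$\kappa$ reverses order, this time is $T_i+\kappa(\gamma_i(x))$. Finally, the output
neuron can fire only at $L$, and it does so exactly when $\gamma_r(x)\in C$.
\end{proof}

\subsection*{Proofs from Section~\ref{sec:limits}}

A set or function is \emph{globally subanalytic} if it is first-order definable in
the real field expanded by the restrictions of analytic functions to compact boxes.
Bounded semianalytic sets are of this kind. We use the preparation theorem of
Parusi\'nski (1994) and Lion and Rolin (1997), in the following form.

\medskip
\noindent\textbf{Preparation theorem.} \emph{Let $f:\R^\nu\times\R\to\R$ be globally
subanalytic. There is a finite partition of $\R^\nu\times\R$ into graphs
$\{x\in X,\ y=\phi(x)\}$ and bands $\{x\in X,\ \phi_1(x)<y<\phi_2(x)\}$, with
infinite bounds allowed, such that on each band
\begin{gather*}
f(x,y)=A(x)\,|y-\zeta(x)|^q\,H(\psi(x,y)),\\
\psi=\bigl(c_1(x),\dots,c_s(x),\ b_1(x)|y-\zeta(x)|^{1/N},\
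b_2(x)|y-\zeta(x)|^{-1/N}\bigr).
\end{gather*}
Here $q\in\mathbb Q$, $N$ is a positive integer, and $y\neq\zeta(x)$ on the band. The
sets $X$ and all the functions of $x$ are globally subanalytic. The map $\psi$ is
bounded, and $H$ is analytic near the closure of its image.}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
By time-invariance, membership in $B$ and the output latency $f$ after $p_0$ depend
only on $x=(p_i-p_0)_{i\geq1}$. On volleys with $p_0=\eta$, only a bounded number of
slices contain spikes. As in the proof of Lemma~\ref{lem:netrank}, each $h_{v,k}$ is
defined from earlier ones by taking a minimum in a bounded semianalytic set. So $f$
and its domain are globally subanalytic, and $f$ is bounded. Extend $f$ to
$\R^{m-1}$ by the constant $3\eta$.

\emph{Step 1: a short program for $f$.} Let $\sigma(z)=z/\sqrt{1+z^2}$, applied
coordinatewise. A \emph{program} on $\R^\nu$ is a finite sequence of rows, each a
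finite tuple of real functions. Each entry $h$ must satisfy
\[
\sigma(h(x))=G\bigl(\sigma(x),\sigma(a(x))\bigr),
\]
where $a$ lists the earlier rows and $G$ is a partial function with a bounded
semianalytic graph. Since $\sigma$ is a semialgebraic bijection onto $(-1,1)$, any
semialgebraic function of $x$ and $a$ is allowed as an entry.

We claim that every globally subanalytic function of $\nu\geq1$ variables occurs in
a program with $2\nu$ rows. Programs can be run side by side, so the claim extends
to finite families. Apply the preparation theorem to a function of
$(x,y)\in\R^\nu\times\R$. By induction, $2\nu$ rows compute the indicators of the
sets $X$, the values of the function on the graphs, and all the other functions of
$x$ that appear, each extended by zero. When $\nu=0$ these are constants, and no rows
are needed. Membership in each part of the partition is now a semialgebraic
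condition on $y$ and the computed values.

In the next row, compute the coordinates of $\psi$ for each band, setting them to
zero off that band. These are semialgebraic operations. In the last row, compute the
function itself by cases, using the first part whose membership condition holds. For
a band, restrict $\psi$ to a finite union $Q$ of compact boxes that contains its
image and lies in the domain of $H$. The defining relation is semialgebraic in the
encoded variables and the single further quantity $H(\psi)$. That quantity is
analytic in $\sigma(\psi)$ near the compact set $\sigma(Q)$. So the graph of $G$ is
semianalytic, and the claim follows.

\emph{Step 2: the network.} If $m=1$, a single neuron with constant latency suffices.
Otherwise take a program for $f$ with $2m-2$ rows. Choose disjoint intervals
$[T_i-\xi,T_i+\xi]\subset(\eta,2\eta)$, one for each row, in increasing order.
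Represent an entry $h$ of row $i$ by a neuron that is to fire at
$p_0+T_i+\xi\sigma(h(x))$. It receives all the inputs and all the neurons of earlier
rows.

When each of its synapses shows exactly one spike, the differences of their ages
give $x$ and $\sigma(a)$ by affine formulas. Set $P=\tau$ if this is so, the own
window is empty, and the spike on line $0$ has age $T_i+\xi G(\sigma(x),\sigma(a))$.
Set $P=0$ in all other cases. Take $\rho=\alpha$ and $\Upsilon>\eta+\sup f$. Define
the output neuron in the same way. It reads $\sigma(f)$ from the corresponding
neuron, and fires when the spike on line $0$ has age $f$.

These neurons satisfy the three axioms and are piecewise analytic. They have runs on
all finite inputs, because each choice of one spike per synapse gives at most one
possible firing time. On a volley in $B$, induction over the rows shows that each
neuron fires exactly once, at the intended time. The depth is at most $2m-1$.
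\end{proof}

\section*{References}
\begingroup\small
\setlength{\parindent}{0pt}\setlength{\parskip}{3pt}

Asarin E, Maler O (1998) Achilles and the Tortoise climbing up the arithmetical
hierarchy. J Comput Syst Sci 57:389--398.

Banerjee A (2001) On the phase-space dynamics of systems of spiking neurons. I: Model
and experiments. Neural Comput 13:161--193.

Denef J, van den Dries L (1988) $p$-adic and real subanalytic sets. Ann Math
128:79--138.

Dold D, Elbr\"achter D, Petersen P (2026) Upper bounds on the number of causal pieces
in spiking neural networks. arXiv:2610.22484.

Gerstner W, Kistler WM (2002) Spiking Neuron Models. Cambridge University Press.

Grillo M, Mont\'ufar G (2026) Most ReLU networks admit identifiable parameters.
arXiv:2605.03601.

Hertrich C, Basu A, Di Summa M, Skutella M (2023) Towards lower bounds on the depth
of ReLU neural networks. SIAM J Discrete Math 37:997--1029.

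Hundrieser S, Tuchel P, Kong I, Schmidt-Hieber J (2025) On the universal
representation property of spiking neural networks. arXiv:2512.16872.

Kechris AS (1995) Classical Descriptive Set Theory. Springer.

Lion JM, Rolin JP (1997) Th\'eor\`eme de pr\'eparation pour les fonctions
logarithmico-exponentielles. Ann Inst Fourier 47:859--884.

Moore C (1996) Recursion theory on the reals and continuous-time computation. Theor
Comput Sci 162:23--44.

Osgood WF (1916) On functions of several complex variables. Trans Amer Math Soc
17:1--8.

Parusi\'nski A (1994) Lipschitz stratification of subanalytic sets. Ann Sci \'Ecole
Norm Sup 27:661--696.

Ramaswamy V (2019) Hierarchies \& lower bounds in theoretical connectomics. bioRxiv
559260.

Ramaswamy V, Banerjee A (2014) Connectomic constraints on computation in feedforward
networks of spiking neurons. J Comput Neurosci 37:209--228. arXiv:1402.4579.

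Randriambololona S (2005) O-minimal structures: low arity versus generation. Illinois
J Math 49:547--558. arXiv:1303.4419.

Safran I (2026) Every layer counts: an exponential $L_2$ depth hierarchy for ReLU
networks. arXiv:2608.23877.

Singh M, Mont\'ufar G, Kutyniok G (2026) Polyhedral geometry of time-to-first-spike
neural networks. arXiv:2609.11227.

\endgroup
\end{document}
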